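\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbf{I}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\din}{in}
\DeclareMathOperator{\dout}{out}
\DeclareMathOperator{\wt}{wt}

\title{The Price of an Unknown Covariance in 1-Bit Compressive Sampling:\\
Least Squares and a Nearly Matching Low-Degree Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many measurements an efficient decoder needs to recover an $s$-sparse signal $x^*\in\R^n$ from $y=\eta\odot\sign(\Psi x^*+\epsilon)$, when the rows of $\Psi$ are Gaussian with an unknown covariance satisfying $\Sigma_{jj}\le1$ and $\Sigma\succeq\kappa^{-1}\Id$. The decoder may hold an approximation of $\Sigma^{-1}$ with relative spectral error $\nu\in[0,1]$, where $\nu=1$ includes having no information. Put $m_*=s(\sqrt\kappa+\nu^2\kappa)$. For fixed precision, noise level and flip probability other than $1/2$, we show that $\ell_1$-regularized least squares, centered at a thresholded pilot, recovers the direction of $x^*$ in the $\Sigma$-norm from $\mathcal O(m_*\log n)$ measurements. Our main result is a converse for low-degree tests. Fix $p\ge1$ and $\zeta\in(0,1)$, and let $s^\zeta\le\kappa\le s^p$ and $(\log n)^{C_*}\le s\le\exp((\log n)^{c_*})$, where $C_*,c_*>0$ depend on $p$ and $\zeta$. We construct a distribution of instances on which, with $s^{-\zeta}m_*$ measurements, no polynomial of degree $(\log n)^{1+c_*}$ separates the data from independent random signs. In this range and in this sense, the cost of an unknown covariance is linear in $\kappa$, and plain $\ell_1$-regularized least squares attains it. Earlier lower bounds that allow dense decoders stop at about $s^2$ measurements. The low-degree bound is unconditional; its extension to all polynomial-time algorithms is conjectural.
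\end{abstract}

\section{Introduction}
In 1-bit compressive sensing (1-bit CS) only the signs of linear measurements are stored \cite{BB}. Huang, Jiao, Lu and Zhu \cite{HJLZ} showed that a sparse signal can be decoded from such data by $\ell_1$-regularized least squares, without knowing the noise level, the rate of sign flips, or the covariance of the sensing vectors. The last of these freedoms has a cost in their analysis. Both the sample size and the error bound grow with the condition number of the covariance, so the guarantee is optimal only for well-conditioned designs. Exhaustive search has no such cost. The question of this paper is whether the cost belongs to least squares or to efficient decoding in general, and how much of it is due to not knowing the covariance.

\subsection{Previous work}
For isotropic Gaussian designs, the sample complexity of 1-bit CS and efficient decoders attaining it are well understood \cite{JLBB,MM}. That least squares tolerates an unknown nonlinearity goes back to Brillinger \cite{Bri}, and was carried to high dimensions in \cite{PV,HJLZ}.

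For correlated designs most results concern linear measurements. There the Lasso needs $\mathcal O(s\kappa\log n)$ samples, with $\kappa$ as in \eqref{class} below \cite{RWY}. Lower bounds are known for estimators with sparse output \cite{ZWJ,GVV,LMW} and for preconditioned versions of the Lasso \cite{KKMR21,KKMR22}. For decoders with unrestricted output, the strongest published evidence we know is a low-degree lower bound of about $s^2$ samples, due to Kelner, Koehler, Meka and Rohatgi \cite{KKMR24} and to Buhai, Ding and Tiegel \cite{BDT}.

\subsection{1-bit CS setting}
We use the model of \cite{HJLZ},
\begin{equation}\label{model}
y=\eta\odot\sign(\Psi x^*+\epsilon).
\end{equation}
Here $\Psi\in\R^{m\times n}$ has independent rows $\psi_i^\top$ with law $\mathcal N(0,\Sigma)$, the noise is $\epsilon\sim\mathcal N(0,\sigma^2\Id_m)$, and $\eta$ consists of independent signs with $\PP[\eta_i=1]=q$. These three objects are independent. By \cite[Lemma 2.1]{HJLZ}, if $\|x^*\|_\Sigma=1$ then
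\begin{equation}\label{bril}
\E[y_i\psi_i]=c\,\Sigma x^*,\qquad c=(2q-1)\sqrt{\frac{2}{\pi(1+\sigma^2)}}.
\end{equation}

Besides $(y,\Psi)$, the decoder receives a symmetric matrix $M$, which represents what is known about $\Sigma^{-1}$. For $\kappa\ge1$ and $\nu\in[0,1]$, let $\Theta(n,s,\kappa,\nu)$ be the set of triples $(\Sigma,x^*,M)$ with
\begin{equation}\label{class}
\begin{gathered}
\|x^*\|_0\le s,\qquad \|x^*\|_\Sigma=1,\qquad \max_j\Sigma_{jj}\le1,\qquad \Sigma\succeq\kappa^{-1}\Id,\\
\|\Sigma^{1/2}M\Sigma^{1/2}-\Id\|\le\nu .
\end{gathered}
\end{equation}
When $\nu=0$ the covariance is known. When $\nu=1$ one may take $M=0$, which is the setting of \cite{HJLZ}. The parameter $\kappa$ bounds the ratio of the largest \emph{diagonal entry} of $\Sigma$ to its smallest eigenvalue. This is the ratio that appears in the theory of the Lasso \cite{RWY}, and it is at most the spectral condition number. Throughout,
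\begin{equation}\label{mstar}
m_*=s\,(\sqrt\kappa+\nu^2\kappa).
\end{equation}

\subsection{Contributions}
(1) For fixed $\sigma$, $q\ne1/2$ and precision in the $\Sigma$-norm, $\ell_1$-regularized least squares with a suitably centered penalty decodes every instance in $\Theta(n,s,\kappa,\nu)$ from $\mathcal O(m_*\log n)$ measurements (Theorem \ref{thm:upper}). For $M=0$ this is the decoder of \cite{HJLZ}, and the bound is $\mathcal O(s\kappa\log n)$.

(2) We prove that low-degree tests cannot even detect the signal from $s^{-\zeta}m_*$ measurements (Theorem \ref{thm:lower}). This holds for any fixed $\zeta\in(0,1)$ and $p\ge1$, when $s^\zeta\le\kappa\le s^p$ and $s$ lies between a large power of $\log n$ and $\exp((\log n)^{c_*})$. Taking $\nu=1$ gives our main conclusion.
\begin{quote}\itshape
In this range, when the covariance is unknown, the sample size $s\kappa\log n$ of $\ell_1$-regularized least squares matches the low-degree lower bound up to an arbitrarily small power of $s$.
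\end{quote}

(3) The two bounds match in the same way for every $\nu$, so they give the value of partial information about $\Sigma$.
\begin{quote}\itshape
In the same range and sense, knowing $\Sigma$ to a fixed relative accuracy does not improve the exponent of $\kappa$. An accuracy $\nu\ge\kappa^{-1/4}$ saves a factor $\nu^2$, and a finer accuracy saves nothing more.
\end{quote}

\subsection{Notation and organization}
We write $\|x\|_\Sigma=(x^\top\Sigma x)^{1/2}$, $\|\cdot\|$ for the operator norm, and $[k]=\{1,\dots,k\}$. The operator $\mathcal H_s$ keeps $s$ entries of largest magnitude and sets the others to zero. The constants $C,C_0,C_1,\dots$ are absolute.

Section \ref{sec:upper} presents the decoder. Section \ref{sec:lower} states the lower bound and compares it with earlier results. Section \ref{sec:con} constructs the hard instances, and Section \ref{sec:end} concludes. The proofs are in the appendices.

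\section{Least squares with partial knowledge of the covariance}\label{sec:upper}
By \eqref{bril}, the vector $M\Psi^\top y/m$ is a noisy and biased version of $cx^*$. It may be far from $cx^*$ in the $\Sigma$-norm. After thresholding, however, it can be much closer to $cx^*$ in $\ell_1$ than the origin is, which makes it a better center for the penalty. We therefore set
\begin{equation}\label{decoder}
x_0=\mathcal H_s(M\Psi^\top y/m),\qquad
\hat x\in\arg\min_x\ \frac1{2m}\|y-\Psi x\|_2^2+\lambda\|x-x_0\|_1 .
\end{equation}

\begin{theorem}\label{thm:upper}
There are absolute constants $C,C_0$ with the following property. Let $n\ge2$, $(\Sigma,x^*,M)\in\Theta(n,s,\kappa,\nu)$, $q\ne1/2$ and $\delta\in(0,1)$. If
\[
m\ge\frac{C\,m_*\log n}{c^2\delta^4}\qquad\text{and}\qquad\lambda=C_0\sqrt{\frac{\log n}{m}},
\]
then $\|\hat x/c-x^*\|_\Sigma\le\delta$ with probability at least $1-C/n^2$.
\end{theorem}
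\begin{proof}See Appendix \ref{app:upper}.\end{proof}

\begin{remark}
The decoder does not use $\sigma,q,\kappa$ or $\nu$, and it uses $s$ only when $M\neq0$. After a shift of the variable, \eqref{decoder} is an ordinary Lasso problem. Thresholded linear estimators appear in \cite{YLR}, and centering an $\ell_1$ penalty at a pilot is familiar from transfer learning \cite{Bas}. For $M=0$ the theorem is a routine consequence of \cite{RWY}. We include it as the benchmark for the lower bound.
\end{remark}

\begin{remark}
The dependence on $\kappa$ is not statistically necessary. Sparse halfspaces have VC dimension $\mathcal O(s\log n)$, and the probability that $\sign(\psi_i^\top x)$ agrees with $y_i$ depends on $x$ only through its $\Sigma$-angle with $x^*$; see \eqref{arcsin}. For fixed $\sigma$, $q\neq1/2$ and precision, exhaustive search therefore needs $\mathcal O(s\log n)$ measurements for every $\Sigma$.
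\end{remark}

\section{A nearly matching low-degree lower bound}\label{sec:lower}

\subsection{Main result}
A \emph{statistic of degree $d$} is a polynomial of total degree at most $d$ in the entries of $\Psi$, $M$ and $M^{-1}$, whose coefficients are arbitrary functions of $y$. In our instances $M$ is always invertible.

\begin{theorem}\label{thm:lower}
For every $p\ge1$ and $\zeta\in(0,1)$ there are $C_*,c_*,n_0>0$ such that the following holds. Let $n\ge n_0$ and
\[
(\log n)^{C_*}\le s\le\exp\big((\log n)^{c_*}\big),\qquad s^\zeta\le\kappa\le s^p,\qquad 0\le\nu\le1,\qquad m\le s^{-\zeta}m_* .
\]
There are a prior on $\Theta(n,s,\kappa,\nu)$ and a law $\QQ$ of $(y,\Psi,M)$ with these properties.
\begin{enumerate}
\item Under $\QQ$, the vector $y$ is uniform on $\{\pm1\}^m$ and independent of $(\Psi,M)$.
\item Let $\PP$ be the law of $(y,\Psi,M)$ given by the prior and model \eqref{model}, with any $\sigma\ge0$ and $q\in[0,1]$. Every statistic $F$ of degree $(\log n)^{1+c_*}$ satisfies
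\begin{equation}\label{ldbound}
\big(\E_\PP F-\E_\QQ F\big)^2\le\frac{\Var_\QQ(F)}{\log n}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}The instances are built in Section \ref{sec:con}, and \eqref{ldbound} is proved in Appendix \ref{app:lower}.\end{proof}

The theorem includes measurements without noise or flips. A statistic may ignore $M$, so the case $\nu=1$ covers a completely unknown covariance. The next statement shows that decoding is at least as hard as this testing problem, whether or not the output is sparse.

\begin{proposition}\label{prop:red}
Let $q\neq1/2$ and let $m$ be even. Suppose that a decoder uses $m/2$ measurements and, on every instance in $\Theta(n,s,\kappa,\nu)$, returns $\hat x$ with $\|\hat x/c-x^*\|_\Sigma\le1/2$ with probability at least $2/3$. Then one call to it and $\mathcal O(mn)$ further operations give a test between $\PP$ and $\QQ$ whose two error probabilities sum to at most $1/3+2\exp(-mc^2/64)$.
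\end{proposition}
\begin{proof}See Appendix \ref{app:red}.\end{proof}

\begin{remark}\label{rem:ld}
A bound such as \eqref{ldbound} at degree $(\log n)^{1+c_*}$ is the usual criterion of the low-degree method \cite{Hop,KWB}. The method predicts that no polynomial-time test beats random guessing by a constant. If the prediction is correct for $\PP$ and $\QQ$, then for fixed $\sigma$ and $q\ne1/2$ no polynomial-time decoder works with $s^{-\zeta}m_*/2$ measurements. We do not prove the prediction. It fails for some problems with algebraic structure \cite{HW,BHJK}, and our construction also uses polynomial codes.
\end{remark}

\begin{remark}
The proof of \eqref{ldbound} uses only that $y_i$ is generated from $\psi_i^\top x^*$ and independent noise. It applies unchanged to every single-index model, including linear regression, provided $\QQ$ gives $y$ the same marginal law as $\PP$ and the coefficients of $F$ are square integrable.
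\end{remark}

\subsection{Comparison with related works}
Theorem 3.1 of \cite{HJLZ} requires a sample size quadratic in the spectral condition number, and the optimality claimed there concerns $s$, $n$ and $m$. Theorems \ref{thm:upper} and \ref{thm:lower} address the dependence on the covariance.

Zhang, Wainwright and Jordan \cite{ZWJ} showed, assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, that the restricted eigenvalue factor of the Lasso is essentially unavoidable for worst-case designs and $s$-sparse outputs. Gupte, Vafa and Vaikuntanathan \cite{GVV} gave lattice-based evidence for random designs, again for sparse outputs. Lin, Mirrokni and Woodruff \cite{LMW} proved, under a small-set expansion hypothesis, that the output sparsity in sparse least squares must grow almost linearly in the restricted condition number. These results concern all polynomial-time algorithms of the stated kind. They do not limit a decoder that may return a dense vector.

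The closest results are \cite{KKMR24,BDT}, which allow dense output and also use the low-degree method. Both plant a single sparse negative spike in an identity covariance. This gives a lower bound of about $s^2$ samples at $\kappa$ of order $s$, in agreement with \eqref{mstar} at $\nu=1$. Making the spike stronger does not help, since such instances are solved with $\mathcal O(s^2\log n)$ samples, and \cite{BDT} observe that a different construction is needed to go further. Theorem \ref{thm:lower} gives the exponent of $\kappa$ at every polynomial scale and for every $\nu$. Its supports are tied to the design. For random supports, much milder dependence on the conditioning is possible in linear regression \cite{CMS}.

\section{Construction of the hard instances}\label{sec:con}
We first build a matrix $V$ that maps a sparse sign vector, through heavy cancellation, to a vector with many more nonzero entries. It is a product of $T$ sparse matrices, each of which multiplies the number of nonzero entries. The relevant coordinates are hidden among decoys. We then add a ridge to $V^\top V$, to bound the smallest eigenvalue from below. A large ridge would reveal the signal through $M\Psi^\top y$, and we cancel this effect by a rank-two change of the covariance. This last step is where the uncertainty $\nu$ is used.

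Some ingredients come from cryptography. Each sign is split into two additive shares over the integers (compare \cite{BKS}). The hidden coordinates form a planted set with an unusually small neighborhood, in the spirit of \cite{ABW}. Their positions are assigned by the polynomial key distribution scheme of Blom \cite{Blom} and Blundo et al.\ \cite{Blundo}.

\subsection{Parameters}
Let $T=\lceil4p\rceil$, $C_*=160T^2/\zeta$ and $c_*=2^{-T-3}$. For $t=0,\dots,T$ define
\begin{gather*}
\ell=\big\lfloor(2^{-T-2}\log_2n)^{1/2^T}\big\rfloor,\qquad \Lambda=\ell^{2^T+1},\qquad d=\lfloor\Lambda/\sqrt\ell\rfloor,\\
\rho=\tfrac12\max\{\nu,\kappa^{-1/4}\},\qquad D=\big\lfloor(\kappa\rho^2s^{-\zeta/4})^{2/T}\big\rfloor,\\
b_t=\Lambda^{16(T-t)},\qquad k=\lfloor s/b_0\rfloor,\qquad k_t=kD^t,\qquad N_t=k_tb_t,\qquad \beta=4^T\ell/k .
\end{gather*}
Let $B$ be the least positive integer with $4^B\ge4B\sqrt D$. From now on $n$ is large in terms of $p$ and $\zeta$, and implied constants may depend on $p$ and $\zeta$. Since $\ell\asymp(\log n)^{1/2^T}$, the range of $s$ gives
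\begin{equation}\label{par1}
6\log n\le\Lambda\le(\log n)^2,\quad \Lambda^{20T}\le s^{\zeta/(4T)},\quad \log_2s\le\ell^{1/4},\quad d\ge2T(\log n)^{1+c_*}.
\end{equation}
Since $s^{\zeta/2}/4\le\kappa\rho^2\le s^p$, we also have
\begin{equation}\label{par2}
\begin{gathered}
s/2\le N_0\le s,\qquad \Lambda^{20T}\le D\le\sqrt s,\qquad \beta D\le1\le\beta k,\\
B\le\ell,\qquad 4^B\le16B\sqrt D,\qquad m_*\le8s\kappa\rho^2 .
\end{gathered}
\end{equation}

\subsection{A random circuit}
Let $\alpha=(1,2,\dots,2^{B-1},1,2,\dots,2^{B-1})\in\R^{2B}$. The first lemma splits a sign into two shares, each of which says little about it.

\begin{lemma}\label{lem:share}
There is a random triple $(w,X^1,X^2)$, in which $w$ is uniform on $\{\pm1\}$ and each $X^i$ is uniform on $\{\pm1\}^{2B}$, such that
\[
\langle\alpha,X^1\rangle+\langle\alpha,X^2\rangle=2w,\qquad \E\big[\E[w\mid X^i]^2\big]\le D^{-1/2}\quad(i=1,2).
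\]
\end{lemma}

The circuit has levels $0,\dots,T$. Level $t$ consists of $k_t$ \emph{blocks} with $b_t$ \emph{nodes} each. Every node $v$ of level $t\ge1$ is the head of $4B$ \emph{wires} $e=(v,i,j)$, where $i\in\{1,2\}$ and $j\in[2B]$. We write $e^+=v$ and $\alpha_e=\alpha_j$. The wires with head in a block $J$ and a given $i$ form the \emph{port} $(J,i)$.

Independently for each port of level $t$, choose a uniformly random \emph{parent} block of level $t-1$. Then choose a uniformly random injection from the $2Bb_t$ wires of the port to the nodes of the parent. The image of $e$ is its \emph{tail} $e^-$. This is possible because $2Bb_t\le b_{t-1}/2$. The total number of nodes and wires is $s^{\mathcal O(1)}$.

Label the blocks of level $0$ by the elements of $[k]$. Label every other block by concatenating the labels of the parents of its first and second ports. A block of level $t$ thus has a label in $[k]^{2^t}$.

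Let $\mathbb F_t$ be the field with $2^{\Lambda/\ell^{2^t}}$ elements. This number is at least $2^\ell\ge k$, and we identify $[k]$ with a subset of each $\mathbb F_t$. All polynomials over these fields will have degree less than $\ell$ in each variable. There are exactly $2^\Lambda$ of them in $2^t$ variables over $\mathbb F_t$.

\begin{lemma}\label{lem:good}
With probability at least $1/2$ the circuit is \emph{good}, in the following sense.
\begin{enumerate}
\item Every block is the parent of at most $4D$ ports.
\item For every $t$, every nonzero polynomial in $2^t$ variables over $\mathbb F_t$ vanishes at the labels of at most $\beta k_t$ blocks of level $t$.
\end{enumerate}
\end{lemma}

The rest of the construction applies to any good circuit. A particular one is selected in Appendix \ref{app:lower}.

Give each node $v$ of level $0$ a uniform sign $w_v$, and give each other node a copy $(w_v,X_v^1,X_v^2)$ of the triple in Lemma \ref{lem:share}, all independently. For $e=(v,i,j)$ let $X_e$ be the $j$th entry of $X^i_v$. Then
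\begin{equation}\label{node}
\sum_{e:\,e^+=v}\frac{\alpha_e}{2}X_e=w_v .
\end{equation}

\subsection{Hiding the circuit}
Let $f=(f_0,\dots,f_T)$, where $f_t$ is a uniformly random polynomial in $2^t$ variables over $\mathbb F_t$. These polynomials are independent of one another and of the signs above. For a block $I$ of level $t$, let $f(I)$ be the value of $f_t$ at its label.

The \emph{descendants} of $I$ are $I$ itself, the blocks having a port with parent $I$, and so on. The \emph{address} of $I$ is the function $J\mapsto f(J)$ on its descendants. Let $\mathcal A_I$ be the set of addresses that $I$ can have as $f$ varies. If $J$ descends from $I$, then every $a\in\mathcal A_I$ restricts to an element $a|_J\in\mathcal A_J$.

A \emph{table} $G$ has an entry $G_{e,\varphi}\in\{\pm1\}$ for each wire $e$ and each $\varphi\in\mathbb F_t$, where $t$ is the level of $e^-$. Under $\QQ$ all entries are independent and uniform. Under $\PP$ we put
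\begin{equation}\label{plant}
G_{e,f(I)}=X_e\,w_{e^-},\qquad\text{where $I$ is the block of $e^-$},
\end{equation}
and the remaining entries are fresh independent uniform signs.

We also fix mutually orthogonal functions $\chi_e:\mathcal S\to\{\pm1\}$, one for each wire, on a set $\mathcal S$ of size $s^{\mathcal O(1)}$. We require that they all equal $1$ at a point $0\in\mathcal S$. Distinct rows of a Sylvester--Hadamard matrix will do. They serve to make the rows of $V$ orthogonal.

A \emph{coordinate of level $t$} is a triple $(v,a,r)$, where $v$ is a node in a block $I$ of level $t$, $a\in\mathcal A_I$, and $r=(r_t,\dots,r_{T-1})\in\mathcal S^{T-t}$. Write $[v,a,r]$ for the corresponding basis vector. Define a linear map $A_{t+1}$ from level $t$ to level $t+1$ by
\begin{equation}\label{defA}
A_{t+1}[v,a,r]=\sum_{e:\,e^-=v}\frac{\alpha_e}{2}\,\chi_e(r_t)\,G_{e,a(I)}\,\big[e^+,\,a|_{J(e)},\,(r_{t+1},\dots,r_{T-1})\big],
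\end{equation}
where $J(e)$ is the block of $e^+$. Put
\[
V=N_T^{-1/2}A_T\cdots A_1 .
\]
The \emph{true coordinate} of $v$ is $(v,a,0)$, where $a$ is the address of its block under $f$. Let $W_t$ be the vector with entry $w_v$ at the true coordinate of each node $v$ of level $t$, and zeros elsewhere. Then $u_t=W_t/\sqrt{N_t}$ is a unit vector.

\begin{lemma}\label{lem:V}
For a good circuit, $V$ has at most $n$ columns, and the following hold.
\begin{enumerate}
\item Under $\PP$ we have $VW_0=u_T$.
\item For every table, each column of $V$ has squared norm at most $(256B)^TD^{T/2}/k$.
\item $VV^\top$ is a diagonal matrix that does not depend on the table.
\end{enumerate}
\end{lemma}
We pad $V$ with zero columns, and $W_0$ with zeros, to reach dimension $n$.

\subsection{The covariance and the signal}
Put
\[
\mu=\frac{\rho^2}{N_0},\qquad \vartheta=\frac2{\mu\kappa},\qquad
L=\begin{pmatrix}V\\ \sqrt\mu\,\Id_n\end{pmatrix},\qquad
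\rho'=\begin{cases}\rho,&\nu\ge\kappa^{-1/4},\\0,&\nu<\kappa^{-1/4}.\end{cases}
\]
We place $u_T$ in the first component of the target space of $L$ and $u_0$ in the second. They are then orthonormal, and under $\PP$
\begin{equation}\label{LW}
LW_0=u_T+\rho\,u_0 .
\end{equation}
The prior of Theorem \ref{thm:lower} is the law under $\PP$ of the triple $(\Sigma,x^*,M)$ given by
\begin{equation}\label{prior}
\begin{gathered}
K=\Id-\rho'\,(u_Tu_0^\top+u_0u_T^\top),\qquad \Sigma=\vartheta L^\top KL,\\
x^*=W_0/\|W_0\|_\Sigma,\qquad M=(\vartheta L^\top L)^{-1}.
\end{gathered}
\end{equation}
We realize the sensing vectors as $\psi_i=\sqrt\vartheta\,L^\top g_i$. Under $\PP$ the $g_i$ are conditionally independent with law $\mathcal N(0,K)$. Under $\QQ$ they are standard normal, $y$ is uniform, and $G,g_1,\dots,g_m,y$ are independent. The formulas for $\psi_i$ and $M$ are the same under both laws.

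The reason for the choice of $K$ is the identity $K(u_T+\rho u_0)=(1-\rho^2)u_T$, valid when $\rho'=\rho$. It says that $\psi_i^\top x^*$ is uncorrelated with the ridge part of $g_i$, even when $\rho$ is a constant.

\begin{lemma}\label{lem:member}
For a good circuit, the triple \eqref{prior} always belongs to $\Theta(n,s,\kappa,\nu)$. The entries of $\Psi$, $M$ and $M^{-1}$ are polynomials of degree at most $2T$ in $(G,g_1,\dots,g_m)$.
\end{lemma}
Lemmas \ref{lem:share}--\ref{lem:member} are proved in Appendix \ref{app:con}.

\section{Conclusions}\label{sec:end}
For sparse decoding at fixed precision we obtained an efficient upper bound and a low-degree lower bound that agree at $s(\sqrt\kappa+\nu^2\kappa)$, up to an arbitrarily small power of $s$, in the range of Theorem \ref{thm:lower}. With no information on the covariance, the upper bound is attained by the $\ell_1$-regularized least squares decoder of \cite{HJLZ}.

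Three questions remain. Our instances control the diagonal of $\Sigma$ but not its largest eigenvalue, so the exponent for the spectral condition number is still open. We do not cover sparsity polynomial in $n$. Finally, it would be valuable to replace the low-degree bound by a reduction from a standard hardness assumption.

\appendix
\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Let $\tilde x=cx^*$, $\Delta=y-\Psi\tilde x$ and $\tau=\sqrt{\log n/m}$. We have $|c|\le1$, and $\tau\le1$ if $C\ge1$.

By \eqref{bril}, the variables $(\psi_i)_j\Delta_i$ are centered. They are products of subgaussian variables of bounded norm. Also $y_i(M\psi_i)_j$ has subgaussian norm $\mathcal O(\sqrt\kappa)$, because
\[
(M\Sigma M)_{jj}\le\|\Sigma^{-1}\|\,\|\Sigma^{1/2}M\Sigma^{1/2}\|^2\le4\kappa .
\]
Apply the inequalities of Bernstein and Hoeffding \cite[Chapter 2]{Ver} and a union bound over $j$. For suitable $C_0,C_1$, with probability at least $1-4/n^2$,
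\begin{equation}\label{events}
\|\Psi^\top\Delta/m\|_\infty\le\lambda/2,\qquad \|M(\Psi^\top y/m-\Sigma\tilde x)\|_\infty\le C_1\sqrt\kappa\,\tau .
\end{equation}
Since $\max_j\Sigma_{jj}\le1$, Theorem 1 of \cite{RWY} states that, with probability at least $1-C_2e^{-m/C_2}$,
\begin{equation}\label{rwy}
\|\Psi h\|_2/\sqrt m\ge\tfrac14\|h\|_\Sigma-9\tau\|h\|_1\qquad\text{for all }h\in\R^n .
\end{equation}
For large $C$, \eqref{events} and \eqref{rwy} hold together with probability at least $1-C/n^2$. We work on this event.

\emph{The pilot.} Put $z=M\Psi^\top y/m$. Its bias satisfies
\[
\|(M\Sigma-\Id)\tilde x\|_2=\|\Sigma^{-1/2}(\Sigma^{1/2}M\Sigma^{1/2}-\Id)\Sigma^{1/2}\tilde x\|_2\le\sqrt\kappa\,\nu|c| .
\]
Let $S$ be the union of the supports of $x_0$ and $\tilde x$, so that $|S|\le2s$. As $x_0$ is a best $s$-sparse approximation of $z$, we have $\|(x_0-z)_S\|_2\le\|(\tilde x-z)_S\|_2$. Hence
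\[
R:=\|x_0-\tilde x\|_1\le2\sqrt{2s}\,\|(z-\tilde x)_S\|_2\le2\sqrt{2s\kappa}\,\big(\nu|c|+C_1\sqrt{2s}\,\tau\big).
\]
The assumption on $m$ says that $m_*\tau^2\le c^2\delta^4/C$. Therefore
\begin{equation}\label{tauR}
\tau R\le C_3\big(|c|\sqrt{s\nu^2\kappa\,\tau^2}+s\sqrt\kappa\,\tau^2\big)\le2C_3\,c^2\delta^2/\sqrt C .
\end{equation}

\emph{The least squares step.} Let $h=\hat x-\tilde x$. Compare the objective values at $\hat x$ and $\tilde x$, and use \eqref{events} and $\|\hat x-x_0\|_1\ge\|h\|_1-R$. This gives
\[
\frac1{2m}\|\Psi h\|_2^2\le\frac\lambda2\|h\|_1+\lambda(2R-\|h\|_1).
\]
Thus $\|h\|_1\le4R$ and $\|\Psi h\|_2^2/m\le4\lambda R$. By \eqref{rwy},
\[
\|h\|_\Sigma\le8\sqrt{C_0\tau R}+144\,\tau R .
\]
By \eqref{tauR}, the right side is at most $|c|\delta$ once $C$ is large enough. \qed

\section{Proofs of the lemmas in Section \ref{sec:con}}\label{app:con}

\begin{proof}[Proof of Lemma \ref{lem:share}]
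Let $Y^1$ be uniform on $\{\pm1\}^{2B}$ and let $w$ be its first entry. Obtain $Y^2$ from $Y^1$ by negating all entries except the first. Then $\langle\alpha,Y^1\rangle+\langle\alpha,Y^2\rangle=2w$, and $(w,Y^1)$ has the same law as $(w,Y^2)$. Given $Y^1$, draw $X^i$ uniformly from the set of $x\in\{\pm1\}^{2B}$ with $\langle\alpha,x\rangle=\langle\alpha,Y^i\rangle$, independently for $i=1,2$. Each $X^i$ is uniform, the required identity holds, and $\E[w\mid X^i]=\E[w\mid\langle\alpha,Y^i\rangle]$.

The sum $\langle\alpha,Y^i\rangle$ has two independent halves, each uniform on the $2^B$ odd integers in $(-2^B,2^B)$. A value with $r$ representations has probability $r/4^B$, and each $r\in[2^B]$ occurs for at most two values. Given such a value, the first half is uniform on $r$ consecutive odd integers, along which $w$ alternates. The conditional mean of $w$ is therefore at most $1/r$ in magnitude, and
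\[
\E\big[\E[w\mid X^i]^2\big]\le\frac2{4^B}\sum_{r=1}^{2^B}\frac1r\le\frac{4B}{4^B}\le D^{-1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:good}]
For a block below level $T$, the number of ports having it as parent is binomial with mean $2D$. It exceeds $4D$ with probability at most $e^{-2D/3}$. By \eqref{par1} and \eqref{par2}, the union bound over all blocks is $o(1)$.

Put $\beta_t=4^t\ell/k\le\beta$. We prove by induction on $t$ a stronger form of the second property: for all $t'\ge t$, a nonzero polynomial in $2^t$ variables over $\mathbb F_{t'}$ vanishes on at most a fraction $\beta_t$ of the blocks of level $t$. For $t=0$ this holds because a nonzero univariate polynomial has fewer than $\ell$ roots.

Condition on the circuit up to level $t-1$, and assume the claim there. View a nonzero polynomial in $2^t$ variables as a polynomial in the last $2^{t-1}$ variables. One of its coefficients is a nonzero polynomial in the first $2^{t-1}$ variables. Applying the induction hypothesis twice, we see that the polynomial vanishes at a given block of level $t$ with probability at most $2\beta_{t-1}$. These events are independent for different blocks. By Chernoff's bound, the fraction exceeds $4\beta_{t-1}=\beta_t$ with probability at most $\exp(-2\beta_{t-1}k_t/3)\le\exp(-2\ell D/3)$. There are at most $(T+1)2^\Lambda$ polynomials to consider and $D\ge\Lambda$, so the step fails with probability $o(1)$.
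\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:V}]
Let $I$ be a block of level $0$. The label of each of its descendants at level $t$ contains the label of $I$. The address of $I$ is therefore determined by the polynomials obtained from each $f_t$ by substituting this label for one of the $2^t$ variables. Each such polynomial has $\ell^{2^t-1}$ coefficients, which take $\Lambda/\ell$ bits in total. Hence
\[
\log_2|\mathcal A_I|\le2^{T+1}\Lambda/\ell\le\tfrac12\log_2n .
\]
Since $N_0|\mathcal S|^T=s^{\mathcal O(1)}\le\sqrt n$, there are at most $n$ columns.

1. A true address restricts to true addresses, and $\chi_e(0)=1$. So $A_{t+1}W_t$ is supported on true coordinates. By \eqref{plant} and \eqref{node}, its entry at the true coordinate of $v$ is
\[
\sum_{e:\,e^+=v}\frac{\alpha_e}2X_ew_{e^-}^2=w_v .
\]
Thus $A_{t+1}W_t=W_{t+1}$, and $VW_0=u_T$.

2. Fix a column $(v,a,r)$ of $A_T\cdots A_1$. It has at most one nonzero entry for each node of level $T$ reachable from $v$ along wires. Distinct wires with the same tail lie in distinct ports, so at most $(4D)^T$ such nodes are reachable. Each entry is bounded by the sum, over paths ending at its node, of the products of the weights $\alpha_e/2$. The weights into any node sum to less than $2^{B+1}$, so each entry is at most $2^{(B+1)T}$ in magnitude. The squared column norm of $V$ is therefore at most
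\[
\frac{(4D)^T4^{(B+1)T}}{kD^T}=\frac{(16\cdot4^B)^T}{k}\le\frac{(256B)^TD^{T/2}}{k}.
\]

3. Suppose that $\Omega$ is a diagonal matrix on level $t$ whose entries depend neither on $r$ nor on $G$. Expand
\[
A_{t+1}\Omega A_{t+1}^\top=\sum_{v,a,r}\Omega(v,a)\,\big(A_{t+1}[v,a,r]\big)\big(A_{t+1}[v,a,r]\big)^\top
\]
by \eqref{defA}. Summation over $r_t$ removes the terms with two distinct wires. The remaining terms are diagonal, they contain $G$ only through $G_{e,a(I)}^2=1$, and their coefficients do not depend on $(r_{t+1},\dots,r_{T-1})$. So the result has the same form on level $t+1$. Start from $\Omega=\Id$ and iterate.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:member}]
We have $\|x^*\|_0=N_0\le s$ and $\|x^*\|_\Sigma=1$. The eigenvalues of $K$ lie in $[1-\rho',1+\rho']$, so
\[
(1-\rho')M^{-1}\preceq\Sigma\preceq(1+\rho')M^{-1},\qquad M^{-1}=\vartheta(V^\top V+\mu\Id).
\]
Since $\rho'\le\min\{\nu,1/2\}$, this gives $\|\Sigma^{1/2}M\Sigma^{1/2}-\Id\|\le\nu$ and $\Sigma\succeq(\vartheta\mu/2)\Id=\kappa^{-1}\Id$. By Lemma \ref{lem:V} and \eqref{par1},
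\[
\frac{(V^\top V)_{jj}}{\mu}\le\frac{(256B)^Tb_0D^{T/2}}{\rho^2}\le\Lambda^{18T}\kappa s^{-\zeta/4}\le\frac\kappa6 .
\]
As $\kappa\ge6$, we obtain $\Sigma_{jj}\le\frac32\vartheta\mu(1+\kappa/6)\le1$.

The entries of $V$ have degree at most $T$ in $G$, which settles the claim for $\Psi$ and $M^{-1}$. Finally,
\[
M=(\vartheta\mu)^{-1}\big(\Id-V^\top(VV^\top+\mu\Id)^{-1}V\big),
\]
and the inner inverse does not depend on $G$ by Lemma \ref{lem:V}.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Lemma \ref{lem:expand} reduces \eqref{ldbound} to a weighted count of small pieces of the circuit. Lemma \ref{lem:degree} shows that the pieces that contribute have no loose ends. Lemma \ref{lem:count} bounds their expected total weight.

A \emph{configuration} is a pair $(E,\mathbf v)$. Here $E$ is a set of wires, and $\mathbf v=(v_1,\dots,v_j)$ is a sequence of nodes of level $0$ or $T$, called \emph{marks}; repetitions are allowed. Its \emph{size} $|E|+j$ must lie between $1$ and $d$. Define
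\[
\Phi(E,\mathbf v)=\E\Big[\prod_{e\in E}X_ew_{e^-}\prod_{i=1}^jw_{v_i}\Big],\qquad
\wt(E,\mathbf v)=\Phi(E,\mathbf v)^2\prod_{i=1}^j\frac{\Lambda^{-7}}{\sqrt{\beta N_{t(v_i)}}},
\]
where $t(v)$ is the level of $v$. A block is \emph{probed} if it contains a mark or the tail of a wire in $E$. The quantity
\[
\Gamma=\E_f\sum_{(E,\mathbf v)}\wt(E,\mathbf v)\,\mathbf 1\{f(I)=0\text{ for every probed block }I\}
\]
depends only on the circuit.

\begin{lemma}\label{lem:expand}
For a good circuit and a statistic $F$ of degree $(\log n)^{1+c_*}$,
\[
(\E_\PP F-\E_\QQ F)^2\le\Gamma\,\Var_\QQ(F).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: one measurement.} Let $H_j$ be the orthonormal Hermite polynomials. For independent standard normal $Z,Z'$ and $a_1^2+a_2^2=1$,
\begin{equation}\label{herm}
H_j(a_1Z+a_2Z')=\sum_{i=0}^j\binom ji^{1/2}a_1^{j-i}a_2^i\,H_{j-i}(Z)H_i(Z').
\end{equation}
Under $\PP$, write $U_i=\langle u_T,g_i\rangle$, $U_i'=\langle u_0,g_i\rangle$ and $\omega_i=\psi_i^\top x^*$. The variables $U_i,U_i'$ are standard normal with correlation $-\rho'$. By \eqref{LW}, $\omega_i$ is the positive multiple of $U_i+\rho U_i'$ with variance $1$. The triples $(U_i,U_i',y_i)$ are independent of one another and of $(G,u_T,u_0)$, and each $y_i$ is uniform. Put
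\[
\gamma_{j,j'}=\E\Big[\E\big[H_j(U_i)H_{j'}(U_i')\mid\omega_i\big]^2\Big].
\]

If $\rho'=\rho$, then $\omega_i$ is independent of $U_i'$, and $U_i=\sqrt{1-\rho^2}\,\omega_i-\rho U_i'$. By \eqref{herm}, $\gamma_{j,j'}\le\binom j{j'}\rho^{2j'}$; in particular $\gamma_{j,j'}=0$ for $j'>j$. If $\rho'=0$, we apply \eqref{herm} to the Hermite polynomials of $\omega_i$ and get $\gamma_{j,j'}\le\binom{j+j'}{j'}\rho^{2j'}$.

Thus $\sum\gamma_{j,j'}z_1^jz_2^{j'}$ is dominated coefficientwise by $(1-z_1-\rho^2z_1z_2)^{-1}$ in the first case, and by $(1-z_1-\rho^2z_2)^{-1}$ in the second. Let $\gamma^{(m)}_{j,j'}$ be the coefficients of its $m$th power. The coefficient of $z^r$ in $(1-z)^{-m}$ is at most $m^r$. Hence $\gamma^{(m)}_{j,j'}$ is at most $(2m)^j\rho^{2j'}$ in the first case, and at most $(2m)^j(2m\rho^2)^{j'}$ in the second. In the second case $\rho^4=1/(16\kappa)$, so \eqref{par2} gives $2m\rho^2\le s^{1-\zeta}$. In both cases,
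\begin{equation}\label{gam}
\gamma^{(m)}_{j,j'}\le(2m)^j\,s^{(1-\zeta)j'} .
\end{equation}

\emph{Step 2: orthogonal expansion.} By Lemma \ref{lem:member} and \eqref{par1}, $F$ has degree at most $d$ in $(G,g_1,\dots,g_m)$. Expand it as
\[
F=\sum_{S,\pi}F_{S,\pi}(y)\,G^S\prod_{i=1}^mH_{\pi_i,\pi_i'}(g_i).
\]
Here $S$ is a set of table entries and $G^S$ is their product. The multi-indices $\pi_i,\pi_i'$ refer to the two components of $g_i$, and $H_{\pi_i,\pi_i'}$ is the product Hermite polynomial. These products are orthonormal under $\QQ$. The term of degree zero has the same mean under both laws, and the other terms satisfy $\sum\E[F_{S,\pi}(y)^2]\le\Var_\QQ(F)$.

Under $\PP$, given $(G,u_T,u_0)$, the part of $g_i$ orthogonal to $u_T$ and $u_0$ is standard normal and independent of $(U_i,U_i',y_i)$. Averaging over this part replaces $H_{\pi_i,\pi_i'}(g_i)$ by
\[
\Big(\frac{|\pi_i|!}{\pi_i!}\,\frac{|\pi_i'|!}{\pi_i'!}\Big)^{1/2}u_T^{\pi_i}u_0^{\pi_i'}\,H_{|\pi_i|}(U_i)H_{|\pi_i'|}(U_i').
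\]
Since $y_i$ depends on $(U_i,U_i')$ only through $\omega_i$,
\[
\Big(\E\Big[F_{S,\pi}(y)\prod_iH_{|\pi_i|}(U_i)H_{|\pi_i'|}(U_i')\Big]\Big)^2\le\E[F_{S,\pi}(y)^2]\prod_i\gamma_{|\pi_i|,|\pi_i'|}.
\]
Now apply the Cauchy--Schwarz inequality to the sum over $(S,\pi)$. The multinomial coefficients turn sums over multi-indices into sums over sequences, and we obtain
\begin{equation}\label{CS}
(\E_\PP F-\E_\QQ F)^2\le\Var_\QQ(F)\sum_{S,j,j'}\gamma^{(m)}_{j,j'}\sum_{\mathbf o,\mathbf o'}
\Big(\E_\PP\Big[G^S\prod_{i=1}^j(u_T)_{o_i}\prod_{i=1}^{j'}(u_0)_{o_i'}\Big]\Big)^2 .
\end{equation}
Here $1\le|S|+j+j'\le d$, and $\mathbf o,\mathbf o'$ are sequences of $j$ coordinates of level $T$ and $j'$ coordinates of level $0$.

\emph{Step 3: averaging over addresses.} Each $(S,\mathbf o,\mathbf o')$ determines a configuration $(E,\mathbf v)$ by keeping only its wires and nodes. Given $f$, the expectation in \eqref{CS} vanishes unless all entries in $S$ are planted entries \eqref{plant} and all the coordinates are true. When they are, it equals $N_T^{-j/2}N_0^{-j'/2}\Phi(E,\mathbf v)$.

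For a fixed configuration, each $f$ singles out exactly one such $(S,\mathbf o,\mathbf o')$. The sum of the squared probabilities of these outcomes is the probability that two independent copies $f,f'$ single out the same one. That event forces $f(I)=f'(I)$ on all probed blocks, and $f-f'$ has the same law as $f$.

In view of \eqref{gam}, it remains to check that
\begin{equation}\label{marks}
\frac{2m}{N_T}\le\frac{\Lambda^{-7}}{\sqrt{\beta N_T}},\qquad \frac{s^{1-\zeta}}{N_0}\le\frac{\Lambda^{-7}}{\sqrt{\beta N_0}} .
\end{equation}
For the first inequality, we have $2m\le16s^{1-\zeta}\kappa\rho^2$ and
\[
\sqrt{N_T/\beta}=\frac{kD^{T/2}}{2^T\sqrt\ell}\ge\Lambda^{-17T}s^{1-\zeta/4}\kappa\rho^2 .
\]
For the second, we have $s^{1-\zeta}/N_0\le2s^{-\zeta}$ and $\beta N_0=4^T\ell b_0\le\Lambda^{17T}$. Both inequalities in \eqref{marks} now follow from \eqref{par1}.
\end{proof}

We call a node \emph{involved} in a configuration if it is a mark or an end of a wire in $E$. A block is involved if it contains an involved node. A port is \emph{used} if it contains a wire of $E$. We need the following counts.
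\begin{itemize}
\item For a node $v$, $\din(v)$ is the number of wires of $E$ with head $v$. The number $\dout(v)$ counts the wires of $E$ with tail $v$ and the marks equal to $v$.
\item For a block $I$, $\din(I)\in\{0,1,2\}$ is the number of its used ports. The number $\dout(I)$ counts the used ports with parent $I$ and the marks in $I$.
\end{itemize}
Marks are counted with multiplicity.

\begin{lemma}\label{lem:degree}
Suppose that $\Phi(E,\mathbf v)\ne0$. Then $\din+\dout\ge2$ at every involved node and every involved block. Moreover $\Phi(E,\mathbf v)^2\le D^{-n_1/2}$, where $n_1$ is the number of blocks with $\din(I)=1$.
\end{lemma}
\begin{proof}
By independence, $\Phi=\prod_v\Phi_v$, where
\[
\Phi_v=\E\Big[w_v^{\dout(v)}\prod_{e\in E:\,e^+=v}X_e\Big],\qquad|\Phi_v|\le1 .
\]
Let $v$ be involved. If $\din(v)=0$, then $\dout(v)$ must be even, so it is at least $2$. Suppose next that $v$ receives wires of $E$ from exactly one port. Each share is uniform, so $\dout(v)$ must be odd, and Lemma \ref{lem:share} gives $\Phi_v^2\le D^{-1/2}$. If $v$ receives wires from both ports, then $\din(v)\ge2$. This proves the claim for nodes.

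Wires with the same tail lie in distinct ports, so $\dout(I)\ge\dout(v)$ for $v\in I$. An involved block with $\din(I)=0$ contains a node of the first kind, so $\dout(I)\ge2$. A block with $\din(I)=1$ contains a node of the second kind, which gives $\dout(I)\ge1$ and a factor $D^{-1/2}$ in $\Phi^2$. For $\din(I)=2$ there is nothing to prove.
\end{proof}

\begin{lemma}\label{lem:count}
Over the random circuit, $\E[\mathbf 1\{\text{good}\}\,\Gamma]\le3/\Lambda$.
\end{lemma}
\begin{proof}
With probability at most $(T+1)2^{-\Lambda}$, some $f_t$ is the zero polynomial. Every weight is at most $1$. By \eqref{par1}, the number of configurations is $s^{\mathcal O(d)}=2^{\mathcal O(\Lambda\ell^{-1/4})}$. This case therefore contributes at most $1/\Lambda$.

Now fix $f$ with all $f_t\ne0$. An involved block with $\din(I)=0$ will be called a \emph{root}. Roots are probed. So it suffices to bound by $2/\Lambda$ the expected total weight, on the event that the circuit is good, of the configurations with $f(I)=0$ at every root.

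\emph{Step 1: shapes.} Take a configuration of size $R$, and list its wires in any order, followed by its marks. This produces a list of at most $2R$ nodes. The \emph{shape} records
\begin{itemize}
\item the number of wires, and the indices $(i,j)$ of each wire;
\item the level of each listed node;
\item which listed nodes coincide, and which lie in a common block.
\end{itemize}
Since $2R\le\Lambda$, the number of shapes of size $R$ is at most
\[
(R+1)(4B)^R(T+1)^{2R}(2R)^{4R}\le\Lambda^{6R}.
\]
The weight and all the counts $\din,\dout$ depend only on the shape.

A \emph{copy} of a shape assigns distinct blocks and distinct nodes of the circuit to those of the shape. It must respect levels and membership, and every wire must have the prescribed tail. Every configuration is determined by a shape and a copy of it.

\emph{Step 2: counting copies.} Fix a shape that arises, in some circuit, from a configuration of positive weight. We count its copies with $f(I)=0$ at all roots, level by level. Condition on the circuit up to level $t-1$ and fix the part of the copy in those levels.

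If the second property of Lemma \ref{lem:good} holds at level $t$, each root of level $t$ has at most $\beta k_t$ possible images, whatever the other choices are. Each other block has at most $k_t$ images, and each node has at most $b_t$ images within its block.

Fix the images of the non-root blocks of level $t$ and of their nodes. Their ports are independent. A used port has the prescribed parent with probability $1/k_{t-1}$. If it contains $r$ wires of the shape, these then have the prescribed tails with probability at most $(2/b_{t-1})^r$, because $r\le b_{t-1}/2$.

By induction on the level, the expected number of such copies, on the event that the circuit is good, is at most
\begin{equation}\label{copies}
\prod_{\text{roots}}\beta k_t\ \prod_{\text{other blocks}}k_t\ \prod_{\text{used ports}}\frac1{k_t}\ \prod_{\text{nodes}}b_t\ \prod_{\text{wires}}\frac2{b_t}.
\end{equation}
In each factor, $t$ is the level of the block, of the parent of the port, of the node, or of the tail of the wire, respectively.

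\emph{Step 3: distributing the factors.} Multiply \eqref{copies} by the weight of the shape. Split the factors for ports, wires and marks as
\[
\frac1{k_t}=\frac1{\sqrt{\beta k_t}}\cdot\sqrt{\frac\beta{k_t}},\qquad
\frac2{b_t}=2\Lambda^{-8}\cdot\frac1{\sqrt{b_t}}\cdot\frac1{\sqrt{b_{t+1}}},\qquad
\frac{\Lambda^{-7}}{\sqrt{\beta N_t}}=\Lambda^{-7}\cdot\frac1{\sqrt{\beta k_t}}\cdot\frac1{\sqrt{b_t}} .
\]
For a port, give the first factor to its parent and the second to its own block. For a wire, give the last two factors to its tail and its head. For a mark, give the last two factors to its block and its node. Using Lemma \ref{lem:degree}, replace $\Phi^2$ by a factor $D^{-1/2}$ at each block with $\din(I)=1$.

A node $v$ of level $t$ now carries $b_t^{1-(\din(v)+\dout(v))/2}\le1$. Since $k_t=Dk_{t-1}$, a block $I$ of level $t$ carries
\[
\begin{cases}
(\beta k_t)^{1-\dout(I)/2},&\din(I)=0,\\[2pt]
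D^{-1/2}k_t\sqrt{\beta/k_{t-1}}\,(\beta k_t)^{-\dout(I)/2}=(\beta k_t)^{(1-\dout(I))/2},&\din(I)=1,\\[2pt]
\beta D\,(\beta k_t)^{-\dout(I)/2},&\din(I)=2 .
\end{cases}
\]
Each of these is at most $1$, by Lemma \ref{lem:degree} and $\beta D\le1\le\beta k_t$. What remains is at most $\Lambda^{-7}$ for each wire and each mark. A shape of size $R$ thus contributes at most $\Lambda^{-7R}$, and the total over all shapes is at most
\[
\sum_{R\ge1}\Lambda^{6R}\Lambda^{-7R}\le2/\Lambda .\qedhere
\]
\end{proof}

We can now finish the proof of Theorem \ref{thm:lower}. By Lemmas \ref{lem:good} and \ref{lem:count}, some good circuit has $\Gamma\le6/\Lambda\le1/\log n$. Fix it. By Lemma \ref{lem:member} the prior \eqref{prior} is supported on $\Theta(n,s,\kappa,\nu)$, the law $\QQ$ has the first property by construction, and Lemma \ref{lem:expand} gives \eqref{ldbound}. \qed

\section{Proof of Proposition \ref{prop:red}}\label{app:red}
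Run the decoder on the first $m/2$ measurements. Let $Z$ be the average of $y_i\sign(\psi_i^\top\hat x)$ over the remaining ones, and decide for $\PP$ when $Z\ge|c|/4$.

Under $\QQ$ the summands are independent uniform signs. By Hoeffding's inequality the test errs with probability at most $\exp(-mc^2/64)$.

Under $\PP$, condition on the instance and on a successful output $\hat x$. The correlation $r$ between $\psi_i^\top\hat x/c$ and $\psi_i^\top x^*$ is then at least $\sqrt3/2$. By the arcsine formula for the signs of two jointly Gaussian variables,
\begin{equation}\label{arcsin}
\E\big[y_i\sign(\psi_i^\top\hat x)\big]=|2q-1|\,\frac2\pi\arcsin\frac r{\sqrt{1+\sigma^2}}\ \ge\ \frac{|c|}2 .
\end{equation}
By Hoeffding's inequality again, the test errs with probability at most $1/3+\exp(-mc^2/64)$. \qed

\begin{thebibliography}{99}
\bibitem{ABW} B.~Applebaum, B.~Barak and A.~Wigderson, \emph{Public-key cryptography from different assumptions}, STOC, 2010.
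\bibitem{Bas} H.~Bastani, \emph{Predicting with proxies: transfer learning in high dimension}, Management Sci., 67 (2021).
\bibitem{Blom} R.~Blom, \emph{An optimal class of symmetric key generation systems}, EUROCRYPT, 1984.
\bibitem{Blundo} C.~Blundo, A.~De Santis, A.~Herzberg, S.~Kutten, U.~Vaccaro and M.~Yung, \emph{Perfectly-secure key distribution for dynamic conferences}, CRYPTO, 1992.
\bibitem{BB} P.~Boufounos and R.~Baraniuk, \emph{1-bit compressive sensing}, CISS, 2008.
\bibitem{BKS} E.~Boyle, L.~Kohl and P.~Scholl, \emph{Homomorphic secret sharing from lattices without FHE}, EUROCRYPT, 2019.
\bibitem{Bri} D.~Brillinger, \emph{A generalized linear model with ``Gaussian'' regressor variables}, in A Festschrift for Erich L.~Lehmann, Wadsworth, 1983.
\bibitem{BDT} R.-D.~Buhai, J.~Ding and S.~Tiegel, \emph{Computational-statistical gaps for improper learning in sparse linear regression}, arXiv:2402.14103, 2024.
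\bibitem{BHJK} R.-D.~Buhai, J.-T.~Hsieh, A.~Jain and P.~Kothari, \emph{The quasi-polynomial low-degree conjecture is false}, FOCS, 2025.
\bibitem{CMS} G.~Chandrasekaran, R.~Meka and K.~Stavropoulos, \emph{Sparse linear regression is easy on random supports}, arXiv:2511.06211, 2025.
\bibitem{GVV} A.~Gupte, N.~Vafa and V.~Vaikuntanathan, \emph{Sparse linear regression and lattice problems}, TCC, 2024.
\bibitem{HW} J.~Holmgren and A.~Wein, \emph{Counterexamples to the low-degree conjecture}, ITCS, 2021.
\bibitem{Hop} S.~Hopkins, \emph{Statistical Inference and the Sum of Squares Method}, PhD thesis, Cornell University, 2018.
\bibitem{HJLZ} J.~Huang, Y.~Jiao, X.~Lu and L.~Zhu, \emph{Robust decoding from 1-bit compressive sampling with least squares}, arXiv:1711.01206, 2017.
\bibitem{JLBB} L.~Jacques, J.~Laska, P.~Boufounos and R.~Baraniuk, \emph{Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors}, IEEE Trans. Inform. Theory, 59 (2013).
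\bibitem{KKMR21} J.~Kelner, F.~Koehler, R.~Meka and D.~Rohatgi, \emph{On the power of preconditioning in sparse linear regression}, arXiv:2106.09207, 2021.
\bibitem{KKMR22} J.~Kelner, F.~Koehler, R.~Meka and D.~Rohatgi, \emph{Distributional hardness against preconditioned Lasso via erasure-robust designs}, arXiv:2203.02824, 2022.
\bibitem{KKMR24} J.~Kelner, F.~Koehler, R.~Meka and D.~Rohatgi, \emph{Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps}, arXiv:2402.15409, 2024.
\bibitem{KWB} D.~Kunisky, A.~Wein and A.~Bandeira, \emph{Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio}, arXiv:1907.11636, 2019.
\bibitem{LMW} H.~Lin, V.~Mirrokni and D.~Woodruff, \emph{The condition-number barrier in sparse least squares}, arXiv:2608.02588, 2026.
\bibitem{MM} N.~Matsumoto and A.~Mazumdar, \emph{Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing}, arXiv:2207.03427, 2022.
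\bibitem{PV} Y.~Plan and R.~Vershynin, \emph{The generalized Lasso with non-linear observations}, IEEE Trans. Inform. Theory, 62 (2016).
\bibitem{RWY} G.~Raskutti, M.~Wainwright and B.~Yu, \emph{Restricted eigenvalue properties for correlated Gaussian designs}, J. Mach. Learn. Res., 11 (2010).
\bibitem{Ver} R.~Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\bibitem{YLR} E.~Yang, A.~Lozano and P.~Ravikumar, \emph{Elementary estimators for high-dimensional linear regression}, ICML, 2014.
\bibitem{ZWJ} Y.~Zhang, M.~Wainwright and M.~Jordan, \emph{Lower bounds on the performance of polynomial-time algorithms for sparse linear regression}, COLT, 2014.
\end{thebibliography}
\end{document}
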